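\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{times,amsthm,amsfonts,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{ONLY INTEGRATED GRADIENTS WITHSTANDS\\ ALGEBRAIC ADVERSARIAL ATTACKS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An algebraic adversarial attack moves an input along a symmetry of a neural network, which preserves the output and changes the explanation. These attacks were introduced as a weakness of integrated gradients. We prove that integrated gradients is the only method satisfying linearity, completeness, anonymity and dummy that withstands them. On models with $n$ features and partial derivatives bounded by one, a symmetry of size $\eps$ per feature moves each of its attributions by at most $\eps$. For every other such method, a symmetry of size $n^{-1/2}$ can move the attributions by a constant on average. The rate is sharp. For positive, scale invariant methods the failure already occurs on randomly initialised convolutional networks, under one closed-form perturbation. This perturbation hides any chosen set of second-layer neurons from the Shapley value without changing a single activation.
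\end{abstract}

\section{Introduction}

Attribution methods explain a prediction by dividing it among the input features. Integrated gradients \cite{sty} and the Shapley value \cite{shap,many} are widely used because they obey natural axioms. Infinitely many other methods obey the same axioms, so further grounds are needed to choose between them. Where an adversary may supply the input, resistance to manipulation is one such ground.

Simpson et al.\ \cite{source} observed that the symmetries of the first layer of a network give adversarial examples for integrated gradients without any optimisation. The network cannot distinguish such an example from the clean input, since all of its activations agree. This raises two questions. Can a small symmetry cause a large change in the explanation? Which attribution method should a defender use to prevent it? We answer both. The answer to the first is yes for every axiomatic method except one, and the exception is the method against which the attack was designed.

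We make two contributions.
\begin{enumerate}
\item We prove that integrated gradients is the only axiomatic method whose response to algebraic attacks tends to zero with the size of the attack, uniformly in the number $n$ of features. Every other method fails at size $n^{-1/2}$, by an amount bounded below in terms of its disagreement with integrated gradients (Theorem~\ref{thm:main}). No continuity, positivity or scale invariance is assumed.
\item We give an explicit algebraic attack on randomly initialised convolutional networks. It does not depend on the attribution method and its size tends to zero. It changes a constant fraction of the explanation for every positive, scale invariant axiomatic method other than integrated gradients (Theorem~\ref{thm:cnn}).
\end{enumerate}

Section 2 reviews earlier work and Section 3 states the axioms. Section 4 defines the damage of a symmetry and bounds it for the two standard methods. Sections 5 and 6 prove the two theorems, and Section 7 discusses what remains open.

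\section{Adversarial Attacks on Attribution Methods}

We use the following notion from \cite{source}, with the maximum norm as in \cite{sequel}.

\begin{definition}
Let $F$ be a model, $A$ an attribution method and $\eps>0$. A point $\tilde x$ is an adversarial example at $x$ if $\|\tilde x-x\|_\infty\le\eps$, $F(\tilde x)=F(x)$ and $A(\tilde x,F)\ne A(x,F)$. It is algebraic if it is the image of $x$ under a symmetry of $F$.
\end{definition}

Ghorbani et al.\ \cite{ghorbani} and Dombrowski et al.\ \cite{dombrowski} find adversarial examples for gradient methods, including integrated gradients, by optimisation. Simpson et al.\ construct algebraic examples for integrated gradients in \cite{source}, and for other path methods, neural conductance and LIME in \cite{sequel}. Their definition counts any change in the explanation as a success. Our subject is the size of the change. The symmetries in question occur in practice: Liu et al.\ \cite{liu} report large kernels in the patch embeddings of several vision transformers.

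Slack et al.\ \cite{slack} deceive LIME and SHAP by replacing the model. For a fixed model, Lin et al.\ \cite{lin} prove upper bounds on the sensitivity of removal-based methods, with constants that grow like $\sqrt n$. We prove a lower bound, for all axiomatic methods but one, using only perturbations to which the model is blind.

Integrated gradients is the Aumann--Shapley rule of cost sharing, and it has several characterisations \cite{billera,sprumont,four}. Those known to us impose an exact relation, such as proportionality, symmetric monotonicity or invariance under merging. The closest in spirit is that of Sprumont \cite{sprumont}, who works with discrete demands and rules out gains from merging or splitting them. We assume only a qualitative form of robustness and deduce an exact relation from it. Ideas borrowed for the proofs are credited where they are used.

\section{Axiomatic Attribution Methods}

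We place the base-point at the origin and write $Q_n=[-1,1]^n$. A \emph{model} is a smooth function $F:\R^n\to\R$. An \emph{attribution method} assigns a vector $A(x,F)\in\R^n$ to every $n\ge1$, every $x\in Q_n$ and every model $F$ on $\R^n$.

\begin{definition}
An attribution method $A$ is axiomatic if it satisfies the following conditions.
\begin{enumerate}
\item \textbf{Linearity.} $A(x,F)$ is linear in $F$.
\item \textbf{Completeness.} $\sum_iA_i(x,F)=F(x)-F(0)$.
\item \textbf{Anonymity.} $A(\pi x,F\circ\pi^{-1})=\pi A(x,F)$ for every permutation matrix $\pi$.
\item \textbf{Dummy.} If $\partial_iF\equiv0$ or $x_i=0$, then $A_i(x,F)=0$, and the other attributions are unchanged when feature $i$ is deleted from $x$ and fixed at $0$ in $F$.
\end{enumerate}
\end{definition}

These are Shapley's four axioms, with dummy in its consistent form (compare \cite{friedman}): a feature that plays no part between the base-point and the input receives nothing and may be discarded. Integrated gradients,
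\[
\IG(x,F)=x\odot\int_0^1\nabla F(tx)\,\dd t,
\]
is axiomatic. Here $\odot$ is the entrywise product. So is the Shapley value $\Sh(x,F)$ of the game $S\mapsto F(\one_S\odot x)$. By Owen's formula \cite{owen},
\begin{equation}\label{eq:owen}
\Sh_i(x,F)=\int_0^1\frac{\E_t[F(\xi\odot x)(\xi_i-t)]}{t(1-t)}\,\dd t,
\end{equation}
where under $\E_t$ the entries of $\xi$ are independent Bernoulli variables of mean $t$. The two methods differ. For $F(y)=y_1^2y_2$ at $(1,1)$ they give $(\frac23,\frac13)$ and $(\frac12,\frac12)$.

There are many further examples. One is the path method along $\gamma_i(t)=\mathrm{sign}(x_i)\min(t,|x_i|)$. Others are averages of path methods along $\gamma_i(t)=x_ip_i(t)$, for independent and identically distributed increasing bijections $p_i$ of $[0,1]$. Affine combinations of axiomatic methods are again axiomatic.

\section{The Damage of a Symmetry}

For a network $F(x)=f(Wx+b)$, the symmetry groups found in \cite{source} are $\ker W$, acting by translation, and $P_W=\{g\in\mathrm{GL}_n(\R):Wg^t=W\}$, acting by $x\mapsto g^tx$. Both give examples of the form $\tilde x=x+u$ with $Wu=0$. We therefore call a vector $u$ a \emph{symmetry} of $F$ if $F(y+tu)=F(y)$ for all $y$ and $t$. This holds exactly when $F$ can be written as $f(Wx+b)$ with $Wu=0$. Put
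\[
L(F)=\max_i\max_{y\in Q_n}|\partial_iF(y)|.
\]

\begin{definition}
The damage to $A$ in dimension $n$ at tolerance $\eps$ is
\[
\Delta_n(A,\eps)=\sup\ \frac1n\,\|A(x+u,F)-A(x,F)\|_1 .
\]
The supremum is over models $F$ on $\R^n$ with $L(F)\le1$, symmetries $u$ of $F$ with $\|u\|_\infty\le\eps$, and points $x$ with $x,x+u\in Q_n$.
\end{definition}

When $L(F)\le1$, all attributions of $\IG$ and $\Sh$ lie in $[-1,1]$. Constant damage is thus of the same order as the largest possible explanation.

Suppose that $A$ is axiomatic and $\Delta_n(A,\eps)$ is finite. Let $u$ be a symmetry of a model $F$ on $\R^p$, where $p\le n$, and let $x,x+u\in Q_p$. Adding $n-p$ dummy features, rescaling $F$ and cutting $u$ into equal steps gives
\begin{equation}\label{eq:steps}
\|A(x+u,F)-A(x,F)\|_1\le n\,\lceil\|u\|_\infty/\eps\rceil\,L(F)\,\Delta_n(A,\eps).
\end{equation}

The identity in the next proposition is the elementary calculation that underlies \cite[Example 2]{source}.

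\begin{proposition}\label{prop:ig}
If $u$ is a symmetry of $F$, then
\begin{equation}\label{eq:ig}
\IG(x+u,F)-\IG(x,F)=u\odot\int_0^1\nabla F(tx)\,\dd t.
\end{equation}
Hence $\Delta_n(\IG,\eps)\le\eps$. If $n$ is even and $\eps\le1$, every axiomatic method has $\Delta_n(A,\eps)\ge\eps$.
\end{proposition}

\begin{proof}
The identity follows from $\nabla F(tx+tu)=\nabla F(tx)$. For the lower bound take $F(y)=\sum_i(-1)^iy_i$, $x=0$ and $u=\eps\one$. The axioms force $A_i(y,F)=(-1)^iy_i$.
\end{proof}

Every axiomatic method therefore admits algebraic adversarial examples, and methods can only be compared by the damage they suffer.

\begin{proposition}\label{prop:sh}
$\Delta_n(\Sh,\eps)\le\min(2,\pi\eps\sqrt n)$.
\end{proposition}

\begin{proof}
Let $L(F)\le1$. Marginal contributions lie in $[-1,1]$, which gives the first bound. For the second, $|F(\xi\odot(x+u))-F(\xi\odot x)|\le n\eps$, and $\E_t|\sum_i\sigma_i(\xi_i-t)|\le\sqrt{nt(1-t)}$ for all signs $\sigma_i$. By \eqref{eq:owen}, the change in $\Sh$ has $\ell_1$ norm at most $n^{3/2}\eps\int_0^1(t(1-t))^{-1/2}\,\dd t=\pi n^{3/2}\eps$.
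\end{proof}

\section{Algebraic Attacks on Axiomatic Methods}

By \eqref{eq:ig}, a symmetry never changes the integrated gradients attribution of a feature that it does not move. We first show that any failure of this property, on a product of two small models, can be amplified to constant damage. We then show that a method which nearly has the property is nearly integrated gradients.

In Propositions~\ref{prop:amp} and~\ref{prop:exp}, $A$ is an axiomatic method and
\[
\Delta:=\Delta_n(A,n^{-1/2})
\]
is assumed finite. Constants $C_p$ and $C_k$ depend only on their subscript and may change from line to line.

\begin{proposition}\label{prop:amp}
Let $p\ge2$ and $n\ge6p$. Let $G(y,z)=\psi(y)g(z)$, where $\psi:\R^{p-1}\to[-1,1]$ and $g:\R\to[-1,1]$ are smooth with $L(\psi),L(g)\le\Lambda$. If $u$ is a symmetry of $\psi$, $y,y+u\in Q_{p-1}$ and $z\in Q_1$, then
\[
|A_p((y+u,z),G)-A_p((y,z),G)|\le C_p\Lambda\Delta.
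\]
\end{proposition}

\begin{proof}
Write $h(t)=A_p((y+tu,z),G)$ for $t\in[0,1]$. Put
\[
N=\lfloor\sqrt{n/(6p)}\rfloor,\qquad m=2N^2+4N(N-1).
\]
Then $N\ge1$, $2N^2\le m\le6N^2$ and $mp\le n\le24pN^2$.

\emph{Step 1: a model with many symmetries.} We use Riesz products with imaginary coefficients, as in Salem and Zygmund \cite{salem}. For $\delta\in\{\pm1\}^m$ let
\[
R_\delta(a)=\mathrm{Im}\prod_{l=1}^m\Big(1+\frac{\ii\,\delta_la_l}{\sqrt m}\Big),\qquad a\in Q_m.
\]
Each factor has modulus at most $(1+1/m)^{1/2}$, so $|R_\delta|\le\sqrt e$ and $|\partial_lR_\delta|\le\sqrt{e/m}$. For uniformly random $\delta$, expanding the product gives
\begin{equation}\label{eq:riesz}
\E[\delta_lR_\delta(a)]=a_l/\sqrt m.
\end{equation}
Take $m$ \emph{blocks} of variables $y^1,\dots,y^m\in\R^{p-1}$ and $m$ further variables $z_1,\dots,z_m$. For $\delta,\sigma\in\{\pm1\}^m$ define a model on $\R^{mp}$ by
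\[
F_{\delta,\sigma}=R_\delta\big(\psi(y^1),\dots,\psi(y^m)\big)\,R_\sigma\big(g(z_1),\dots,g(z_m)\big).
\]
It has $L(F_{\delta,\sigma})\le e\Lambda/\sqrt m\le2\Lambda/N$. For $t\in[0,1]^m$, let $x(t)$ be the input with $y^l=y+t_lu$ and $z_j=z$ for all $l,j$. We call $t_l$ the \emph{position} and $\delta_l$ the \emph{sign} of block $l$. Set
\[
\Phi(t)=\sum_{j=1}^m\sigma_jA_{z_j}(x(t),F_{\delta,\sigma}).
\]
This function has three properties.
\begin{enumerate}
\item[(a)] If $\|t-t'\|_\infty\le1/N$, then $x(t)-x(t')$ is a symmetry of norm at most $2/N$. By \eqref{eq:steps},
\[
|\Phi(t)-\Phi(t')|\le\omega:=n\,\lceil2\sqrt n/N\rceil\,(2\Lambda/N)\,\Delta\le C_pN\Lambda\Delta.
\]
\item[(b)] Exchanging two blocks of the same sign preserves $F_{\delta,\sigma}$. By anonymity, $\Phi(t)$ depends on $t$ only through the number of blocks of each sign at each position.
\item[(c)] Let $\delta,\sigma$ be independent and uniform. By \eqref{eq:riesz}, $\E[\delta_l\sigma_jF_{\delta,\sigma}]=\psi(y^l)g(z_j)/m$. Linearity, dummy and anonymity then give $\E[\delta_l\Phi(t)]=h(t_l)$ for every fixed $t$.
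\end{enumerate}

\emph{Step 2: two inputs.} Choose disjoint sets $I,J$ of $N^2$ blocks each. Place the remaining blocks at the interior positions $1/N,\dots,(N-1)/N$, with $4N$ at each. Complete this to a configuration $t$ by placing $I$ at $1$ and $J$ at $0$. Complete it to a second configuration $\bar t$ by placing $I$ at $0$ and $J$ at $1$. With $S=\sum_{l\in I}\delta_l-\sum_{l\in J}\delta_l$, property (c) gives
\begin{equation}\label{eq:corr}
\E[S(\Phi(t)-\Phi(\bar t))]=2N^2(h(1)-h(0)).
\end{equation}

\emph{Step 3: few moves join the two inputs.} A \emph{move} changes every position by at most $1/N$. The straight line from $t$ to $\bar t$ takes $N$ moves, so $|\Phi(t)-\Phi(\bar t)|\le N\omega$ for all signs. Usually far fewer moves are needed.

Call $\delta$ \emph{good} if every interior position holds at least $N$ blocks of each sign. This event is independent of $S$. By Hoeffding's inequality it fails with probability at most $2Ne^{-N/2}$.

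Suppose that $\delta$ is good. The counts in (b) for $\bar t$ are obtained from those for $t$ by transferring $|S|/2$ positive blocks from one endpoint to the other, and $|S|/2$ negative blocks in the opposite direction. To transfer $r\le N$ blocks of one sign, pick $r$ blocks of that sign at the source endpoint and $r$ at every interior position, and advance each by $1/N$. This is a single move, and it leaves the interior counts unchanged. Both signs can be treated in the same move. By (a) and (b),
\[
|\Phi(t)-\Phi(\bar t)|\le\lceil|S|/(2N)\rceil\,\omega.
\]
Since $\E S^2=2N^2$ and $N^2e^{-N/2}\le16e^{-2}$, equation \eqref{eq:corr} yields
\[
2N^2|h(1)-h(0)|\le\omega\Big(\frac{\E S^2}{2N}+\E|S|+2N^2e^{-N/2}\,\E|S|\Big)\le9N\omega.
\]
The bound on $\omega$ in (a) completes the proof.
\end{proof}

Let $D=A-\IG$. It satisfies linearity, anonymity and dummy, and its components sum to zero. We extend it linearly to complex-valued models and write $e_w(y)=\exp(\ii\langle w,y\rangle)$. The model $e_w$ is a combination, with coefficients of modulus one, of four products of a sine or cosine in $y_j$ and a sine or cosine in the other variables. So Proposition~\ref{prop:amp}, anonymity and \eqref{eq:ig} give
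\begin{equation}\label{eq:coll}
|D_j(x+u,e_w)-D_j(x,e_w)|\le C_p\|w\|_\infty\Delta\qquad\text{if }\langle w,u\rangle=0\text{ and }u_j=0,
\end{equation}
for $x,x+u\in Q_p$ and $n\ge6p$.

The next proof reduces \eqref{eq:coll} to Cauchy's functional equation, as is done for exactly non-manipulable division rules \cite{ju}. The errors are controlled by the doubling argument of Hyers \cite{hyers}.

\begin{proposition}\label{prop:exp}
If $n\ge6(k+2)$, then for all $x\in Q_k$, $w\in\R^k$ and $j\le k$,
\[
|\langle w,x\rangle\,D_j(x,e_w)|\le C_k\|w\|_1^2\,\Delta.
\]
\end{proposition}

\begin{proof}
Assume $w\ne0$. Put $M=\|w\|_1$ and $s=\langle w,x\rangle\in[-M,M]$. Choose $\eta=C_kM\Delta$ to bound the right side of \eqref{eq:coll} in all dimensions up to $k+2$, for weights of modulus at most $2M$. For $|a|\le M$ define
\[
\varphi(a)=D_1\Big(\frac{(a,\,s-a)}{2M},\ e_{(2M,2M)}\Big).
\]
The second component of $D$ at this point is $-\varphi(a)$. Dummy gives $\varphi(0)=\varphi(s)=0$. The points in this definition differ by symmetries, so $\varphi$ is bounded by \eqref{eq:steps}.

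Let $a,b,a+b\in[-M,M]$, and consider $e_{(2M,2M,2M)}$ at $(a,b,s-a-b)/(2M)$. For each of the three features, merge the other two by moving their sum into one of them and deleting the one left at zero. By \eqref{eq:coll}, dummy and anonymity, the three components of $D$ are within $\eta$ of $\varphi(a)$, $\varphi(b)$ and $-\varphi(a+b)$. They sum to zero, so
\begin{equation}\label{eq:cauchy}
|\varphi(a)+\varphi(b)-\varphi(a+b)|\le3\eta.
\end{equation}

Put $\lambda=\varphi(M)/M$ and $\varphi_0(a)=\varphi(a)-\lambda a$. Then $\varphi_0$ satisfies \eqref{eq:cauchy} and vanishes at $0$ and $M$. Let $B=\sup_{[0,M/2]}|\varphi_0|<\infty$. Taking $b=M-a$ shows that $|\varphi_0|\le B+3\eta$ on $[0,M]$. Taking $b=a$ then shows that $2B\le B+6\eta$. Taking $b=-a$, we conclude that $|\varphi_0|\le12\eta$ on $[-M,M]$. In particular $|\lambda s|=|\varphi_0(s)|\le12\eta$, and so
\begin{equation}\label{eq:phi}
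|s\varphi(a)|\le|\lambda s|\,|a|+|s|\,|\varphi_0(a)|\le24M\eta.
\end{equation}

Finally let $a=w_jx_j$, and let $x^{(j)}$ be $x$ with all entries except the $j$-th set to zero. Consider $e_{(w,2M,2M)}$ at the three points
\[
(x,0,0),\qquad\Big(x^{(j)},0,\frac{s-a}{2M}\Big),\qquad\Big(0,\frac a{2M},\frac{s-a}{2M}\Big),
\]
which differ by symmetries. At the first point, $D_j=D_j(x,e_w)$. Passing to the second does not move feature $j$, so it changes $D_j$ by at most $\eta$. At the second point, $D_j=-D_{k+2}$. Passing to the third changes $D_{k+2}$ by at most $\eta$, and there $D_{k+2}=-\varphi(a)$. Hence $|D_j(x,e_w)-\varphi(a)|\le2\eta$. With \eqref{eq:phi} this gives $|sD_j(x,e_w)|\le26M\eta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every model $F$ on $\R^k$ and every $x\in Q_k$ there is a constant $C=C(x,F)>0$ such that
\[
\min(1,\eps\sqrt n)\,\|A(x,F)-\IG(x,F)\|_1\le C\,\Delta_n(A,\eps)
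\]
for every axiomatic method $A$, every $n\ge6(k+2)$ and every $\eps>0$.
\end{theorem}

\begin{proof}
We may assume that $x\ne0$ and that $\Delta_n(A,\eps)$ is finite. By \eqref{eq:steps},
\[
\Delta=\Delta_n(A,n^{-1/2})\le\Big\lceil\frac1{\eps\sqrt n}\Big\rceil\Delta_n(A,\eps)\le\frac{2\Delta_n(A,\eps)}{\min(1,\eps\sqrt n)}.
\]
It therefore suffices to bound each $|D_j(x,F)|$ by $C\Delta$.

We first show that finite damage forces continuity in the model. Given a model $G$ on $\R^k$, define $\tilde G(y,t)=G(y+tx)$ on $\R^{k+1}$. The vector $(-x,1)$ is a symmetry of $\tilde G$ and carries $(x,0)$ to $(0,1)$. For $j\le k$, dummy gives
\[
A_j((x,0),\tilde G)=A_j(x,G),\qquad A_j((0,1),\tilde G)=0.
\]
By \eqref{eq:steps}, $|A_j(x,G)|\le n\lceil\sqrt n\,\rceil L(\tilde G)\Delta$. So $A_j(x,\cdot)$ is continuous for the $C^1$ norm on $[-2,2]^k$, and hence so is $D_j(x,\cdot)$.

The smooth function
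\[
H(y)=\int_0^{\langle y,x\rangle/\|x\|_2^2}F(y-tx)\,\dd t
\]
satisfies $\langle x,\nabla H\rangle=F$. Multiply $H$ by a smooth cut-off that equals $1$ near $[-2,2]^k$ and is supported in $(-\pi,\pi)^k$. The product has a Fourier series $\sum_{w\in\mathbb Z^k}c_we_w$ with rapidly decreasing coefficients. Differentiating along $x$ gives
\[
F=\sum_w\ii\,c_w\langle w,x\rangle\,e_w\qquad\text{in }C^1([-2,2]^k).
\]
By continuity and Proposition~\ref{prop:exp}, $|D_j(x,F)|\le C_k\Delta\sum_w|c_w|\,\|w\|_1^2$. The sum is finite and depends only on $x$ and $F$.
\end{proof}

\begin{corollary}\label{cor:gap}
For an axiomatic method $A$, exactly one of the following holds.
\begin{enumerate}
\item $A=\IG$, and $\Delta_n(A,\eps)\le\eps$ for all $n$ and $\eps$.
\item There is $c>0$ such that $\Delta_n(A,\eps)\ge c\min(1,\eps\sqrt n)$ for all large $n$ and all $\eps$.
\end{enumerate}
In particular, $\IG$ is the only axiomatic method with $\sup_n\Delta_n(A,\eps)\to0$ as $\eps\to0$.
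\end{corollary}

\begin{proof}
If $A=\IG$, use Proposition~\ref{prop:ig}. Otherwise apply Theorem~\ref{thm:main} to a pair $(x,F)$ on which the methods differ. Taking $\eps=n^{-1/2}$ shows that the two cases exclude each other.
\end{proof}

\begin{remark}
The rate is sharp by Proposition~\ref{prop:sh}. More precisely, let $A_\theta=(1-\theta)\IG+\theta\,\Sh$ with $\theta\in[0,1]$. For even $n\ge24$ and $\eps\le1$, Propositions~\ref{prop:ig} and~\ref{prop:sh} and Theorem~\ref{thm:main} show that $\Delta_n(A_\theta,\eps)$ is within absolute constant factors of $\eps+\theta\min(1,\eps\sqrt n)$. So the linear dependence on $A-\IG$ is also sharp.
\end{remark}

\begin{remark}
Neither completeness nor linearity can be omitted. The method $x\odot\nabla F(x)$ fails only completeness and has damage at most $\eps$. The method that divides $F(x)-F(0)$ in proportion to $|\IG_i(x,F)|$ fails only linearity and has damage at most $2\eps$.
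\end{remark}

\begin{remark}
If each $A(x,\cdot)$ is continuous for the $C^1$ norm on $Q_n$, the damage is unchanged when $F$ is restricted to $\tanh$ networks with one hidden layer and $u\in\ker W$. Indeed, $F$ is a function on $u^\perp$, where such networks are dense in $C^1$ on compact sets \cite{hornik}.
\end{remark}

\section{Algebraic Attacks on Convolutional Networks}

Theorem~\ref{thm:main} concerns the worst model. We now show that the same separation occurs on ordinary random networks, for methods satisfying two more standard axioms \cite{friedman,four}.
\begin{enumerate}
\item[5.] \textbf{Positivity.} $A(\one,F)\ge0$ if $F$ is non-decreasing in each variable on $[0,1]^n$.
\item[6.] \textbf{Scale invariance.} $A(x,F)=A(\one,F(x\odot\cdot))$.
\end{enumerate}
We use the last identity to extend $A$ to all $x\in\R^n$. The following description is a variant of Friedman's representation by random paths \cite{friedman}.

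\begin{proposition}\label{prop:rep}
Let $A$ satisfy axioms 1--6. There is a random pair $(\zeta,\nu)$, where $\zeta\in[0,1]$ and $\nu$ is a probability measure on $[0,1]$, such that in every dimension
\begin{equation}\label{eq:rep}
A_i(x,F)=x_i\,\E[\partial_iF(\xi\odot x)].
\end{equation}
Here $\xi_i=\zeta$ and, given $(\zeta,\nu)$, the other entries of $\xi$ are independent with law $\nu$. If $\nu$ is almost surely a point mass, then $A=\IG$.
\end{proposition}

\begin{proof}
Suppose $\partial_1F\ge0$ on $[0,1]^n$. Adding a large multiple of $y_2+\dots+y_n$ makes $F$ non-decreasing there and does not alter $A_1$. So $A_1(\one,F)\ge0$. Thus $\partial_1F\mapsto A_1(\one,F)$ is a well-defined positive linear functional on smooth functions on $[0,1]^n$, and it sends $1$ to $1$. By the Riesz representation theorem, it is integration against a probability measure.

By dummy, these measures are consistent as $n$ varies, so they define a random sequence $\xi_1,\xi_2,\dots$. By anonymity, the pairs $(\xi_1,\xi_j)$, $j\ge2$, are exchangeable. De Finetti's theorem \cite{kallenberg} states that an infinite exchangeable sequence in a Borel space is conditionally independent and identically distributed. It provides $\nu$, with $\zeta=\xi_1$. Anonymity and scale invariance give \eqref{eq:rep}.

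Suppose that $\nu$ is the point mass at a random point $\beta$, and apply completeness at $x=\one$. The models $y_1^{q+1}$ give $\E\zeta^q=1/(q+1)$, so $\zeta$ is uniform. The model $y_1y_2y_3$ gives $\E\beta^2=1/3$. The model $y_1^2y_2$ gives $2\E[\zeta\beta]+\E\beta^2=1$. Hence $\E(\zeta-\beta)^2=0$, and \eqref{eq:rep} is the definition of $\IG$.
\end{proof}

Let $\mathcal N$ be the event that $\nu$ is not a point mass, and put $\theta(A)=\Prob(\mathcal N)$. Thus $\theta(A)>0$ whenever $A\ne\IG$. For an event $\mathcal E$ determined by $\nu$, write
\[
A^{\mathcal E}_i(x,F)=x_i\,\E[1_{\mathcal E}\,\partial_iF(\xi\odot x)].
\]

We now describe the network. An input consists of $m$ disjoint patches $y^1,\dots,y^m\in\R^k$, so $n=km$. The first layer is a convolution with $1\le d<k$ filters $w_c\in\R^k$ and biases $b_c$. The second layer has $r$ neurons, with weights $V_{alc}/\sqrt m$ for independent uniform signs $V_{alc}$. The output weights $\alpha_a$ are non-zero. Thus
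\[
F(y)=\sum_{a=1}^r\alpha_a\tanh S_a(y),\qquad
S_a(y)=\frac1{\sqrt m}\sum_{l=1}^m\sum_{c=1}^dV_{alc}\tanh(\langle w_c,y^l\rangle+b_c).
\]
Fix a non-empty set $T$ of second-layer neurons and let $F_T=\sum_{a\in T}\alpha_a\tanh S_a$. If feature $i$ is entry $q$ of patch $l$, then
\begin{equation}\label{eq:grad}
\partial_iF_T(y)=\frac1{\sqrt m}\sum_{a\in T}\sum_c\alpha_aV_{alc}\,w_{cq}\,\tanh'(S_a(y))\,\tanh'(\langle w_c,y^l\rangle+b_c).
\end{equation}

We let $m\to\infty$ with $k,d,r,w,b,\alpha$ fixed. The clean inputs are any deterministic points $x\in Q_n$ whose empirical distribution of patches converges weakly to a measure $\rho$, other than the point mass at $0$.

\begin{proposition}\label{prop:size}
Suppose that all entries of the filters are non-zero. Then $\|A(x,F)\|_1=O(\sqrt n)$. For every $\gamma>0$ there is $\kappa>0$, independent of $A$ and $\mathcal E$, such that for large $m$, with probability at least $1-\gamma$ over $V$,
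\[
\|A^{\mathcal E}(x,F_T)\|_1\ge\kappa\,\Prob(\mathcal E)\sqrt n.
\]
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{eq:rep} and \eqref{eq:grad}. For the lower bound assume $\Prob(\mathcal E)>0$. By the assumption on $\rho$, there are $q$ and $\tau>0$ such that $|x^l_q|>\tau$ for at least $\tau m$ patches when $m$ is large. Let $I$ consist of those among them with $\alpha_aV_{alc}w_{cq}>0$ for all $a\in T$ and all $c$. Each is included independently with probability $2^{-d|T|}$. So for some $\tau'>0$, we have $|I|\ge\tau'm$ with probability tending to one.

Fix $a\in T$. For each patch $l$, take $\xi$ as in \eqref{eq:rep} for $i=(l,q)$, and put $Y_l=\E[S_a(\xi\odot x)^2\mid V,\mathcal E]$. If $l\in I$, all terms of \eqref{eq:grad} are positive, and their last factors are bounded below on $Q_n$. Since $\tanh's\ge e^{-s^2}$, Jensen's inequality gives
\[
|A^{\mathcal E}_i(x,F_T)|\ge\kappa'\,\Prob(\mathcal E)\,m^{-1/2}e^{-Y_l}
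\]
for a constant $\kappa'>0$. The signs are independent of $\xi$, so $\E Y_l\le d$. By Markov's inequality, $\sum_lY_l\le2dm/\gamma$ with probability at least $1-\gamma/2$. When this holds and $|I|\ge\tau'm$, convexity gives $\sum_{l\in I}e^{-Y_l}\ge\tau'm\exp(-2d/(\gamma\tau'))$.
\end{proof}

Taking $\mathcal E$ to be certain and $T$ to contain every neuron shows that the clean explanation has size of order $\sqrt n$.

We now define the attack. Let $P$ be the orthogonal projection of $\R^k$ onto $\{w_1,\dots,w_d\}^\perp$. Choose $\eps=\eps_m>0$ with $\eps\to0$ and $\eps\sqrt m\to\infty$, and set
\begin{equation}\label{eq:attack}
u^l=\eps\sum_{a\in T}\sum_{c=1}^dV_{alc}\,v_c(x^l),\qquad v_c(y)=P(w_c\odot w_c\odot y).
\end{equation}
Then $\|u\|_\infty=O(\eps)$, and every activation at $x+u$ equals its value at $x$. Aligning a perturbation with the signs of the weights is the idea of Goodfellow et al.\ \cite{goodfellow}. Here the alignment takes effect only after the attribution method has multiplied the input by $\xi$. Its mean effect is governed by
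\[
\mu(\nu)=\sum_c\iint\tanh'(\langle w_c,\xi\odot y\rangle+b_c)\,\langle w_c,\xi\odot v_c(y)\rangle\,\dd\nu^{k}(\xi)\,\dd\rho(y).
\]

\begin{proposition}\label{prop:drift}
For Lebesgue almost every $(w,b)$, we have $\mu(\nu)\ne0$ almost surely on $\mathcal N$.
\end{proposition}

\begin{proof}
By Fubini's theorem, it suffices to fix $\nu$ with $\mathrm{Var}(\nu)>0$ and show that $\mu(\nu)\ne0$ for almost every $(w,b)$. The parameters with linearly independent filters form an open set of full measure, which is connected because $d<k$. On this set $\mu(\nu)$ is real analytic. So it suffices to find one point where it does not vanish.

Take $y\ne0$ in the support of $\rho$. Choose $w_1$ with non-zero entries such that the entries of $w_1\odot y$ are not all equal. Then $w_1\odot w_1\odot y$ is not a multiple of $w_1$. Since $d<k$, we can choose the other filters so that $w_1\odot w_1\odot y,w_1,\dots,w_d$ are linearly independent. Then $v_1(y)\ne0$. Put $b_c=1$ for all $c$.

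Since $\langle w_c,v_c(y)\rangle=0$ for every $y$, integration against $\nu^k$ gives
\[
\E\langle w_c,\xi\odot v_c(y)\rangle=0,\qquad
\E\big[\langle w_c,\xi\odot y\rangle\langle w_c,\xi\odot v_c(y)\rangle\big]=\mathrm{Var}(\nu)\,\|v_c(y)\|_2^2.
\]
Replacing $w$ by $\lambda w$ preserves $P$ and multiplies $v_c$ by $\lambda^2$. By Taylor's theorem, the value of $\mu(\nu)$ at $(\lambda w,b)$ is
\[
\lambda^4\tanh''(1)\,\mathrm{Var}(\nu)\sum_c\int\|v_c\|_2^2\,\dd\rho+O(\lambda^5),
\]
which is non-zero for small $\lambda>0$.
\end{proof}

\begin{theorem}\label{thm:cnn}
Let $A$ satisfy axioms 1--6 and let $u$ be given by \eqref{eq:attack}. For almost every $(w,b)$,
\begin{equation}\label{eq:hide}
\E_V\big\|A(x+u,F)-A(x,F)+A^{\mathcal N}(x,F_T)\big\|_1=o(\sqrt n).
\end{equation}
Consequently, if $A\ne\IG$, then for every $\gamma>0$ there is $\kappa>0$ such that, for large $m$ and with probability at least $1-\gamma$,
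\[
\|A(x+u,F)-A(x,F)\|_1\ge\kappa\,\theta(A)\,\|A(x,F)\|_1 .
\]
\end{theorem}

\begin{proof}
The second claim follows from \eqref{eq:hide}, Markov's inequality and Proposition~\ref{prop:size}. To prove \eqref{eq:hide}, fix $(w,b)$ as in Proposition~\ref{prop:drift}. Let $\chi_a=0$ if $a\in T$ and $\mathcal N$ occurs, and let $\chi_a=1$ otherwise.

Substitute \eqref{eq:grad} into \eqref{eq:rep}. Replacing $x$ by $x+u$ changes the factor $x_i$ and the last factor in \eqref{eq:grad} by $O(\eps)$. In total this contributes $O(\eps\sqrt n)=o(\sqrt n)$. It therefore suffices to prove that, for each $a$ and uniformly in $i$,
\begin{equation}\label{eq:goal}
\E\big|\tanh'(S_a(\xi\odot(x+u)))-\chi_a\tanh'(S_a(\xi\odot x))\big|\to0,
\end{equation}
where the expectation includes $V$. Replacing $\xi_i=\zeta$ by another independent sample from $\nu$ changes both values of $S_a$ by $O(m^{-1/2})$. After this replacement the expression does not depend on $i$. By dominated convergence, we may also condition on $\nu$.

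Write
\[
Z=S_a(\xi\odot(x+u))-S_a(\xi\odot x)=\frac1{\sqrt m}\sum_lX_l,
\]
where $X_l$ collects the terms from patch $l$. The $X_l$ are independent and uniformly $O(\eps)$, so $\mathrm{Var}\,Z=O(\eps^2)$. There are three cases.

If $\nu$ is a point mass, then $\xi\odot u$ is a multiple of $u$. Hence $Z=0$ and \eqref{eq:goal} holds.

If $a\notin T$, the signs $V_{alc}$ are independent of $u$ and $\xi$. Hence $\E Z=0$, so $Z\to0$ in mean square, and \eqref{eq:goal} holds.

If $a\in T$ and $\nu$ is not a point mass, Taylor's theorem gives
\[
X_l=\sum_cV_{alc}\tanh'(\langle w_c,\xi^l\odot x^l\rangle+b_c)\,\langle w_c,\xi^l\odot u^l\rangle+O(\eps^2).
\]
By \eqref{eq:attack}, $\E[V_{alc}u^l]=\eps v_c(x^l)$. Weak convergence of the distribution of patches then gives
\[
\E Z=\eps\sqrt m\,(\mu(\nu)+o(1)).
\]
Since $\mu(\nu)\ne0$, we have $|Z|\to\infty$ in probability. On the other hand, $\E S_a(\xi\odot x)^2\le d$. Therefore $\tanh'(S_a(\xi\odot(x+u)))\to0$ in probability. This quantity is bounded and $\chi_a=0$, so \eqref{eq:goal} holds.
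\end{proof}

\begin{example}
For the Shapley value, $\zeta$ is uniform and $\nu$ is a Bernoulli law whose mean is uniform and independent of $\zeta$. Thus $\theta(\Sh)=1$, and \eqref{eq:hide} becomes
\[
\E_V\|\Sh(x+u,F)-\Sh(x,F-F_T)\|_1=o(\sqrt n).
\]
After the attack, the Shapley value explains the network from which the neurons in $T$ have been deleted. Those neurons still contribute to the output exactly as before.
\end{example}

\begin{example}
By \eqref{eq:ig} and \eqref{eq:grad}, every symmetry of size $O(\eps)$ changes the integrated gradients of the same network by $O(\eps\sqrt n)$. By Proposition~\ref{prop:size}, this is a fraction of the explanation that tends to zero in probability.
\end{example}

\section{Conclusions and Future Work}

Algebraic adversarial examples exist for every axiomatic attribution method, and the size of their effect singles out integrated gradients. Its damage is at most the size of the attack, whereas every other method suffers constant damage from attacks of size $n^{-1/2}$. For positive, scale invariant methods, one explicit perturbation exhibits the separation on random convolutional networks.

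The guarantee for integrated gradients covers perturbations along symmetries, and does not extend to the optimised perturbations of \cite{ghorbani,dombrowski}. Theorem~\ref{thm:cnn} is asymptotic and assumes a random second layer. It remains to determine the strength of the attack \eqref{eq:attack} on trained networks, and to find the analogue of Theorem~\ref{thm:main} for base-points that depend on the input.

\end{document}
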